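# On Nonexistence of Berk-Nash Equilibria in Games with an Atomless Public Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berk-Nash equilibria exist in finite games (Esponda and Pouzo, 2016) and in regular single-agent Markov decision processes with compact state spaces (Anderson, Duanmu, Ghosh and Khan, 2024). We show that existence can fail when several agents share an atomless state. A market of price-taking firms with two actions and continuous full-support models has no equilibrium, with two firms or a continuum, in static or Markov form. Our main result concerns a generic finite game, augmented by a uniform public sunspot and a payoff-irrelevant coin toss observed after play. Existence survives all sufficiently slight regular misspecifications if and only if the game has a pure Nash equilibrium. If it has none, smooth finite-dimensional models arbitrarily close to the usual one destroy all equilibria, for an open set of payoffs. We also give sufficient conditions for existence in static games, and show that Bayesian learning in the two-firm market can converge to correlated play.

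*JEL Classification Numbers:* C62, C72, C73, D83

## 1 Introduction

In a Berk-Nash equilibrium, each agent optimizes against a belief concentrated on those of her models that best fit the data generated by play. Esponda and Pouzo (2016, hereafter EP) proved existence for finite games, and Esponda and Pouzo (2021) did so for finite Markov decision processes. Anderson, Duanmu, Ghosh and Khan (2024, hereafter ADGK) used nonstandard analysis to carry the second theorem to infinite spaces. The first problem they leave open is to do the same with several agents. They name EP's static games, a continuum of agents, and the recursive setting of Molavi (2019).

This paper shows that their existence theorem does not extend to several agents without further assumptions, even with finite action sets and bounded, continuous likelihood ratios. There are three main results.

1. Theorem 1 gives a market in which price-taking firms choose between two actions after seeing an atomless public state. The firms share one model, whose best fit is always unique. There is no Berk-Nash equilibrium with any finite number $N\ge2$ of firms or with a continuum. This holds for the static market and for a Markov version with any discount factor.

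2. Theorem 2 determines which games are vulnerable. Take a finite normal-form game satisfying a generic nondegeneracy condition. Players see a uniform sunspot before acting, and see their opponents' actions and a fair coin afterwards. If the game has a pure Nash equilibrium, existence survives every sufficiently slight regular misspecification. Otherwise, some arbitrarily slight, smooth, finite-dimensional misspecification leaves no equilibrium, pure or mixed. The same models work for all nearby payoff matrices.

3. Theorem 3 shows what these examples require. A regular static game with finitely many players, actions and consequences always has an equilibrium in correlated play. It has an ordinary equilibrium if the signal is purely atomic, or if the subjective payoffs of all players but one span finite-dimensional spaces. Two players with rich models are therefore the minimum for such a counterexample.

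A supplementary result, Theorem 4, concerns learning. In the two-firm Markov market, for a broad class of common priors, beliefs and empirical frequencies converge almost surely, but the limit is not a Berk-Nash equilibrium.

Earlier nonexistence results have other sources. EP show that existence can fail when models give zero probability to feasible observations, whereas our models have full support. Cerreia-Vioglio, Maccheroni and Schmeidler (2020) obtain approximate Berk-Nash equilibria in large games, where the obstacle to exact equilibrium is finite additivity of the population measure. Simon (2003) and Hellman (2014) rely on private information. Levy (2013) and Levy and McLennan (2015) rely on dynamic incentives. Our static games have neither feature. With correct beliefs they have equilibria, obtained by ignoring the signal and applying Nash's theorem.

Section 2 sets out the framework and Section 3 states the results. Section 4 explains the method and credits its antecedents. Section 5 sketches the proofs and Section 6 lists open questions. Complete proofs are in Appendices A and B.

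## 2 The Basic Environment

### 2.1 Notational and Conceptual Preliminaries

We write $\Delta(Z)$ for the Borel probability measures on $Z$, with the weak topology, and $\delta_z$ for a point mass.

**Definition 2.1.** A *game* has a finite set $I$ of players and a public signal $s$, drawn from a probability measure $p$ on a compact metric space $S$. Player $i$ has:

- a finite action set $X_i$ and a finite consequence set $Y_i$;
- a true consequence distribution $Q^i(\cdot|s,x)\in\Delta(Y_i)$, where $x\in X=\prod_jX_j$;
- a payoff function $\pi_i(s,x_i,y_i)$;
- a family of models $Q^i_\theta(\cdot|s,x_i)\in\Delta(Y_i)$, indexed by $\theta\in\Theta_i$.

The game is *regular* if each $\Theta_i$ is compact metric, $Q^i$ and $\pi_i$ are continuous in $s$, and $Q^i_\theta(y|s,a)$ is strictly positive and continuous in $(\theta,s)$.

Player $i$'s *subjective payoff* and *score* are
$$v_i(\theta,s,a)=\sum_y\pi_i(s,a,y)Q^i_\theta(y|s,a),\qquad \ell_i(\theta,s,x)=\sum_yQ^i(y|s,x)\ln Q^i_\theta(y|s,x_i).$$
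For a belief $\nu\in\Delta(\Theta_i)$, put $v_i(\nu,s,a)=\int v_i(\theta,s,a)\,\nu(d\theta)$.

A *play* is a measurable map $\rho:S\to\Delta(X)$. Its marginals $\sigma_i:S\to\Delta(X_i)$ are the players' strategies. It is *independent* if $\rho(x|s)=\prod_i\sigma_i(x_i|s)$ for $p$-almost every $s$. Define
$$L_i(\rho,\theta)=\int_S\sum_x\rho(x|s)\,\ell_i(\theta,s,x)\,p(ds).$$
EP's weighted Kullback-Leibler divergence equals $-L_i(\rho,\theta)$ plus a term that does not depend on $\theta$. We therefore call the maximizers of $L_i(\rho,\cdot)$ the *best fits*.

**Definition 2.2.** An independent play $\rho$ is a *Berk-Nash equilibrium* if each player $i$ has a belief $\nu_i\in\Delta(\Theta_i)$ satisfying:

1. **Optimality.** For $p$-almost every $s$, $\sigma_i(\cdot|s)$ is concentrated on the maximizers of $v_i(\nu_i,s,\cdot)$.
2. **Belief restriction.** $\nu_i$ is concentrated on player $i$'s best fits.

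A play that satisfies both conditions, whether independent or not, is a *correlated Berk-Nash equilibrium*.

In a *Markov game*, the consequence is the next state $s'\in S$, and payoffs are discounted by $\delta\in[0,1)$. An equilibrium consists of an independent play and a distribution $p$ that is stationary under it. Optimality refers to the Markov decision process with kernel $\int Q^i_\theta\,\nu_i(d\theta)$. The belief restriction uses the divergence between the true and subjective laws of $s'$. With one player, this is ADGK's notion.

### 2.2 Antecedent Results

**Theorem (EP, Theorem 1, specialized).** *A regular game with finite $S$ and Euclidean parameter sets has a Berk-Nash equilibrium.*

**Theorem (ADGK, Theorem 1).** *A single-agent subjective Markov decision process that is regular in their sense and has a compact state space has a Berk-Nash equilibrium.*

ADGK's regularity holds, in particular, when actions and parameters range over compact metric spaces, payoffs are continuous, kernels are weakly continuous, and $dQ/dQ_\theta$ is bounded and jointly continuous. Our proofs use neither theorem.

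## 3 The Main Results and Applications

### 3.1 The Main Results

**The market.** Let $S=[-2,-1]\cup[0,1]\cup[2,3]$. Each of $N\ge2$ firms sees $s$ and chooses low or high output, $x_i\in\{-1,1\}$. All firms then see a supply index $y\in\{-1,0,1\}$, the average action of two distinct firms sampled uniformly. For $N=2$, this is simply $y=(x_1+x_2)/2$. The price net of cost is $-y$, and firm $i$ earns $-x_iy$.

Firms are price takers, so their model of $y$ ignores their own action. Its parameter is $\theta=(r,a_0,a_1,\dots)\in\Theta=[0,1]\times[-1,1]^\infty$, with the product topology, and
$$q_\theta(y|s)=\frac{\exp\big(y\,g_\theta(s)-ry^2\big)}{1+2e^{-r}\cosh g_\theta(s)},\qquad g_\theta(s)=re^{2s}+\sum_{k\ge0}\frac{a_ks^k}{k!}.$$
This is a regular game. We consider two variants.

- With a *continuum of firms*, $i$ ranges over $[0,1]$ and strategies are jointly measurable in $(i,s)$. The two sampled firms are independent uniform draws, so no firm affects the law of $y$.
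- In the *Markov market*, the next state is $s'=2y+\omega$, where $\omega$ is an independent uniform draw from $[0,1]$. Firms know this and model $y$ by $q_\theta$. The state $s'$ reveals $y$. All transition densities are continuous on $S$, and the subjective ones are bounded away from zero.

**Theorem 1.** *Let there be finitely many firms $N\ge2$, or a continuum. For every atomless $p\in\Delta(S)$, the static market has no Berk-Nash equilibrium. For every $\delta\in[0,1)$, the Markov market has no Berk-Nash equilibrium.*

This example has special payoffs and an infinite-dimensional parameter. The next result shows that neither is needed.

**Sunspot games.** Let $G=(I,(X_i),(U_i))$ be a finite normal-form game with at least two players, each having at least two actions. Call $G$ *nondegenerate* if, for every $i$,

- the numbers $U_i(a,x_{-i})$, $a\in X_i$, are distinct for each $x_{-i}$; and
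- the function $U_i(a,\cdot)$ is nonconstant for each $a$.

Nondegenerate payoffs form an open set of full measure. They include matching pennies and rock-paper-scissors.

In the *sunspot game* of $G$, the signal is uniform on $S=[0,1]$. Player $i$'s consequence is $(x_{-i},z)$, where $z\in\{-1,1\}$ is an independent fair coin. Her payoff is $U_i(x_i,x_{-i})$.

Her *benchmark models* say that the opponents use fixed independent mixed actions and that the coin is fair. This is the usual model of play in $G$, and under it every Nash equilibrium of $G$ is a Berk-Nash equilibrium. Measure the distance between two models by
$$\sup_{s,a}\sum_y|Q(y|s,a)-Q'(y|s,a)|.$$
A profile of model families is an *$\varepsilon$-misspecification* if, for each player, every model is within $\varepsilon$ of a benchmark model, and every benchmark model is within $\varepsilon$ of one of her models.

**Theorem 2.** *Let $G$ be nondegenerate, with payoffs $U$.*

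*(i) Suppose $G$ has no pure Nash equilibrium. Then $U$ has a neighborhood $\mathcal U$ with the following property. For every $\varepsilon>0$, there is a regular $\varepsilon$-misspecification under which the sunspot game has no Berk-Nash equilibrium for any payoffs in $\mathcal U$. Each $\Theta_i$ is a convex polytope, and each $Q^i_\theta$ is $C^\infty$ in $(\theta,s)$.*

*(ii) Suppose $G$ has a pure Nash equilibrium. Then, for some $\varepsilon>0$, it is a Berk-Nash equilibrium of the sunspot game under every regular $\varepsilon$-misspecification.*

We now turn to existence. Say that player $i$ has *finite rank* if the functions $v_i(\theta,\cdot,a)$, for $\theta\in\Theta_i$ and $a\in X_i$, span a finite-dimensional space.

**Theorem 3.** *Every regular game in the sense of Definition 2.1 has a correlated Berk-Nash equilibrium. It has a Berk-Nash equilibrium under any one of the following conditions:*

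*(i) $p$ is purely atomic;*

*(ii) all players, with at most one exception, have finite rank;*

*(iii) every score $\ell_i(\theta,s,\cdot)$ is a sum of functions of single players' actions.*

By Theorem 1 with $N=2$, condition (ii) cannot allow two exceptions.

### 3.2 Applications to Economic Settings

**Example 1 (Matching pennies).** The sunspot game of matching pennies admits regular real-analytic models, with three parameters per player, under which there is no Berk-Nash equilibrium. Appendix B.2 gives the formulas. Unlike the models of Theorem 2, these are not claimed to be close to the benchmark or to work for nearby payoffs.

**Example 2 (Finitely many regressors).** In a regular game, suppose that
$$Q^i_\theta(y|s,a)=\sum_{j=1}^J\beta_j(\theta,a,y)\,\phi_j(s)$$
for fixed regressors $\phi_j$. Then player $i$ has finite rank, as she does whenever $\Theta_i$ is finite. If all players but one have such models, Theorem 3 gives an equilibrium, however rich the last player's model is.

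## 4 Methodological Contribution

ADGK transfer a finite existence theorem to a hyperfinite model and push its equilibrium down to the original space. For the games of Theorem 2, the first step works, because EP's theorem applies to every finite discretization of the signal. The second step cannot work.

What is lost is independence. If two players both choose $\operatorname{sign}\cos2\pi ns$, their play is pure and hence independent given $s$. As $n\to\infty$, it converges weakly to an equal mixture of $(1,1)$ and $(-1,-1)$ at every signal. This phenomenon is familiar from Milgrom and Weber (1985) and Harris, Reny and Robson (1995). The latter paper, like Nowak and Raghavan (1992), obtains existence by adding public randomization. Here public randomization destroys existence, because the players' models can depend on it.

A correlated limit does not by itself rule out other equilibria. To exclude them, we make every use of the signal both detectable and self-defeating.

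For detection, we use a parametric family of functions to which no nonzero residual is orthogonal. This idea comes from the specification tests of Bierens (1990) and Stinchcombe and White (1998). Self-defeating beliefs go back to Nyarko (1991). Our way of excluding pure play on an atomless space is in the spirit of Khan, Rath and Sun (1999).

Theorem 2 needs one further device. We add a forecast term whose amplitude vanishes, and whose frequency diverges, as measured correlation rises to a threshold. Its rapid oscillation escapes the tests, yet it coordinates all players who are close to indifference.

## 5 Sketch of Proofs

### 5.1 Sketch of the Proof for Theorem 1

All firms have the same unique best fit $\theta$. If $\theta\ne0$, they all act against the forecast, and the uniform model $\theta=0$ fits the resulting data strictly better. If $\theta=0$, the first-order conditions require $E[y|s]=0$ and $E[y^2]\ge2/3$. Independent actions with $E[y|s]=0$ give only $E[y^2]\le1/2$.

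### 5.2 Sketch of the Proofs for Theorems 2 and 3

For Theorem 2, beliefs about the coin let us shape the likelihood without changing incentives. We arrange that every player correctly estimates the overall distribution of action profiles.

If that distribution is sufficiently far from a product, the oscillating term is off. The tests then force all strategies to ignore the signal, so the distribution is a product after all.

If it is close to a product, the oscillating term is on. Each player's action is then nearly an increasing function of one common random variable. Such actions can be nearly independent only if at most one player mixes appreciably. In the limit, this yields a pure Nash equilibrium.

For Theorem 3, we follow EP in smoothing best responses and finding a fixed point in beliefs. Under finite rank, the smoothed strategies have a pointwise convergent subsequence. Independence survives the limit if all strategies but one converge pointwise.

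## 6 Open Questions and Concluding Remarks

An extension of ADGK's theorem to several agents must restrict the environment or enlarge the equilibrium concept. Theorem 3 gives both options for static games. Three questions remain.

First, can the failure in Theorem 2 occur when players observe only their opponents' actions? With two players, Theorem 3(iii) shows that some player's model would have to depend on her own action.

Second, the models of Theorem 2 are built for the purpose. We prove robustness to the payoff matrices, and make no such claim for changes in the models. Can real-analytic models produce nonexistence on an open set of payoffs?

Third, what is the counterpart of finite rank in Markov games where players believe that they influence the state?

## A Appendix

### A.1 Proof of Theorem 1

For $m\in\Delta(S\times\{-1,0,1\})$, let $L_m(\theta)=\int\ln q_\theta(y|s)\,dm$. Note that $L_m(0)=\ln(1/3)$.

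**Lemma A.1.** *Suppose the $S$-marginal of $m$ is atomless.*

*(a) If $\theta\ne0$, then $g_\theta$ has finitely many zeros in $S$.*

*(b) $L_m$ has a unique maximizer $\theta(m)$.*

*(c) If $\theta(m)=0$, then $E_m[y|s]=0$ almost surely and $E_m[y^2]\ge2/3$.*

*(d) $\min\{q_\theta(1|s),q_\theta(-1|s)\}\le1/3$. If $g_\theta(s)\ne0$, the inequality is strict and the minimum is attained only at $y=-\operatorname{sign}g_\theta(s)$.*

*Proof.* (a) The function $g_\theta$ is entire, and its $k$th derivative at zero is $r2^k+a_k$. Since $|a_k|\le1$, these derivatives all vanish only if $\theta=0$.

(b) $L_m$ is continuous on the compact convex set $\Theta$. The function $A(g,r)=\ln(1+2e^{-r}\cosh g)$ is strictly convex, because its Hessian is the covariance matrix of $(y,-y^2)$ under a full-support law. If $\theta\ne\theta'$, then either $r\ne r'$, or $g_\theta-g_{\theta'}$ is a nonzero entire function. In both cases, $(g_\theta(s),r)\ne(g_{\theta'}(s),r')$ almost surely. Hence $L_m$ is strictly concave.

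(c) At the origin, $\partial_gA=0$ and $\partial_rA=-2/3$. The first-order condition in $a_k$ gives $E_m[ys^k]=0$ for all $k$. Polynomials are dense in $C(S)$, so $E_m[y|s]=0$. The one-sided condition in $r$ is
$$E_m[ye^{2s}]-E_m[y^2]+\tfrac23\le0,$$
and its first term is zero.

(d) This follows from $q_\theta(\pm1|s)=e^{\pm g_\theta(s)}/(e^r+2\cosh g_\theta(s))$. ∎

*Proof of Theorem 1.* Suppose the static market has an equilibrium, and let $m$ be the law of $(s,y)$. Every firm's expected score is $L_m$, so every firm's belief is the point mass at $\theta=\theta(m)$.

Suppose $\theta\ne0$. The subjective mean of $y$ has the sign of $g_\theta(s)$. By (a), every firm almost surely chooses $-\operatorname{sign}g_\theta(s)$, and $y$ takes this value too. By (d), $L_m(\theta)<\ln(1/3)=L_m(0)$, a contradiction.

Suppose $\theta=0$, and let $u_i(s)$ be firm $i$'s mean action. By (c), $\sum_iu_i(s)=0$ almost surely. By independence, the conditional expected product of the two sampled actions is
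$$\frac{(\sum_iu_i)^2-\sum_iu_i^2}{N(N-1)}\le0.$$
With a continuum of firms it is $(\int u_i\,di)^2=0$. Since $y^2$ is one half of one plus this product, $E_m[y^2]\le1/2$. This contradicts (c).

In the Markov market, a stationary distribution is a mixture of uniform distributions on the three intervals, so it is atomless. The divergence between laws of $s'$ equals that between the corresponding laws of $y$. A firm's subjective continuation value does not depend on its action. A Markov equilibrium would therefore be a static equilibrium for an atomless $p$. ∎

### A.2 Proof of Theorem 2

Write $\langle f,f'\rangle=\int_0^1f(s)f'(s)\,ds$.

#### A.2.1 Three Lemmas

**Lemma A.2 (The coin).** *Let $P_\theta(\cdot|s,x_i)\in\Delta(X_{-i})$ have full support, and let $\lambda_\theta(s,x)>0$. Define*
$$Q^i_\theta(x_{-i},z|s,x_i)=P_\theta(x_{-i}|s,x_i)\,\frac{1+z\sqrt{1-e^{-2\lambda_\theta(s,x)}}}2.\tag{1}$$
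*Then $v_i$ depends only on $P_\theta$, and*
$$\ell_i(\theta,s,x)=\ln P_\theta(x_{-i}|s,x_i)-\lambda_\theta(s,x)-\ln2.$$

*Proof.* The two coin probabilities in (1) have sum $1$ and product $e^{-2\lambda_\theta}/4$. The true coin is fair. ∎

Let $g(s)=\sum_{n\ge1}2^{-n}\cos2\pi ns$, so that $|g|\le1$. For measurable $f:[0,1]\to[0,1]$, put $T_f(\tau)=\langle g(\cdot-\tau),f\rangle$.

**Lemma A.3 (The tests).** *We have $\min_\tau T_f(\tau)\le0$, with equality if and only if $f$ is almost everywhere constant. If $f$ has period $1/J$ for a positive integer $J$, then $|T_f|\le2^{1-J}$.*

*Proof.* The continuous periodic function $T_f$ has mean zero. For $n\ne0$, its $n$th Fourier coefficient is $2^{-|n|-1}\hat f(n)$. Its minimum is therefore nonpositive, and is zero exactly when $T_f\equiv0$, that is, when $f$ is constant. If $f$ has period $1/J$, only multiples of $J$ contribute. Then $|T_f|\le\sum_{k\ge1}2^{-kJ}\le2^{1-J}$. ∎

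Fix a smooth $\varphi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{n\in\mathbb Z}\varphi(u-n)=1$. Put $h_t=0$ for $t\le0$, and
$$h_t(s)=\sum_{n\ge2}\varphi(1/t-n)\,2^{-n^2}\cos(2\pi2^ns)\qquad\text{for }t>0.$$
Then $|h_t|\le1$. For $\gamma\in[0,1]$, let $\xi_\gamma(s)=(1-\gamma)\cos2\pi s+\gamma\cos4\pi s$.

**Lemma A.4 (The oscillating term).**

*(a) $h_t(s)$ is $C^\infty$ in $(t,s)$.*

*(b) If $0<t\le1/2$ and $n=\lfloor1/t\rfloor$, then $h_t(s)=A\,\xi_\gamma(2^ns)$ for some $\gamma\in[0,1]$ and $A\ge2^{-(n+1)^2}$.*

*(c) $\psi(\epsilon):=\sup_{\gamma\in[0,1],\,|b|\le1}\operatorname{Leb}\{s\in[0,1]:|\xi_\gamma(s)-b|\le\epsilon\}$ tends to $0$ with $\epsilon$.*

*Proof.* (a) The $n$th term is smooth and vanishes unless $1/(n+1)<t<1/(n-1)$. Its derivatives of order at most $k$ are bounded by $C_kn^{2k}2^{nk-n^2}$, which is summable in $n$.

(b) Only terms $n$ and $n+1$ can be nonzero, and their $\varphi$-weights sum to one.

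(c) Otherwise, there are $(\gamma_k,b_k,\epsilon_k)\to(\gamma,b,0)$ whose sets have measure at least some $\alpha>0$. For each $\epsilon>0$, these sets eventually lie in $\{|\xi_\gamma-b|\le\epsilon\}$. Thus $\{\xi_\gamma=b\}$ has measure at least $\alpha$. This is impossible for a nonconstant trigonometric polynomial. ∎

#### A.2.2 The Models

Label $X_i=\{1,\dots,|X_i|\}$. By nondegeneracy, for each $(i,a)$ there are $x^+_{i,a},x^-_{i,a}\in X_{-i}$ with $U_i(a,x^+_{i,a})>U_i(a,x^-_{i,a})$. For payoffs $\tilde U$, put
$$d_i(a)=\tilde U_i(a,x^+_{i,a})-\tilde U_i(a,x^-_{i,a}),\qquad c_i(a)=k_i(a)\,d_i(a).$$
Here the constants $k_i(a)\in(0,1]$ are fixed so that $c_i$ is strictly increasing when $\tilde U=U$. We restrict $\tilde U$ to a bounded neighborhood of $U$ on which all $d_i(a)$ and all increments $c_i(a+1)-c_i(a)$ exceed a positive constant.

Fix $\eta\in(0,1/2]$. For $\mu\in\Delta(X)$ with marginals $\mu_j$, define
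$$\mu_j^\eta(a)=\frac{\mu_j(a)+\eta}{1+\eta|X_j|},\qquad B_i^\mu=\bigotimes_{j\ne i}\mu_j^\eta,\qquad t(\mu)=\eta-\Big\|\mu-\bigotimes_j\mu_j\Big\|^2,$$
where the norm is Euclidean. Let $\kappa=\frac\eta4\min_{i,\mu,x_{-i}}B_i^\mu(x_{-i})>0$.

Player $i$'s parameter is $\theta=(\mu,(\tau_a)_{a\in X_i})\in\Theta_i=\Delta(X)\times[0,1]^{X_i}$. Her model is (1), with
$$P_\theta(\cdot|s,a)=B_i^\mu+\kappa\big[g(s-\tau_a)+k_i(a)h_{t(\mu)}(s)\big]\big(\delta_{x^+_{i,a}}-\delta_{x^-_{i,a}}\big),$$
$$\lambda_\theta(s,x)=\ln\frac{P_\theta(x_{-i}|s,x_i)}{B_i^\mu(x_{-i})}+\eta\Big[3+g(s-\tau_{x_i})+\|\mu-\delta_x\|^2-\sum_{j\ne i}\sum_{a\in X_j}\ln\mu_j^\eta(a)\Big].$$
These models do not depend on $\tilde U$.

The choice of $\kappa$ gives $|P_\theta/B_i^\mu-1|\le\eta/2$, and hence $|\ln(P_\theta/B_i^\mu)|\le\eta$. Therefore
$$\eta\le\lambda_\theta\le7\eta+\eta\sum_j|X_j|\ln\big(|X_j|+1/\eta\big).$$
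So the models are strictly positive and $C^\infty$. As $\eta\to0$, we have $\lambda_\theta\to0$ and $P_\theta-\bigotimes_{j\ne i}\mu_j\to0$, uniformly in all arguments. Every profile of mixed actions is the profile of marginals of some $\mu$. The models therefore form an $\varepsilon$-misspecification for all small $\eta$.

#### A.2.3 Belief Restriction

Suppose $\sigma$ is an equilibrium for $(\eta,\tilde U)$, with beliefs $\nu_i$. Let $\mu^*(x)=\int\prod_j\sigma_j(x_j|s)\,ds$, and write $\sigma_{i,a}=\sigma_i(a|\cdot)$. By Lemma A.2, up to a term independent of $\theta$, player $i$'s expected score is
$$\sum_{j\ne i}\sum_{a\in X_j}\big(\mu_j^*(a)+\eta\big)\ln\mu_j^\eta(a)-\eta\|\mu-\mu^*\|^2-\eta\sum_{a\in X_i}T_{\sigma_{i,a}}(\tau_a).$$
By Gibbs' inequality, $\mu=\mu^*$ maximizes the first term. It uniquely maximizes the second. Thus every best fit has $\mu=\mu^*$, and has each $\tau_a$ minimizing $T_{\sigma_{i,a}}$.

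Let $\bar g_{i,a}=\int g(\cdot-\tau_a)\,\nu_i(d\theta)$ and $t=t(\mu^*)$. The number $t$ is the same for all players. By Lemma A.3,
$$\langle\bar g_{i,a},\sigma_{i,a}\rangle=\min_\tau T_{\sigma_{i,a}}(\tau)\le0.\tag{2}$$

#### A.2.4 Optimality

Subjective payoffs are
$$v_i(\nu_i,s,a)=\tilde U_i(a,B_i^{\mu^*})+\kappa\big[d_i(a)\bar g_{i,a}(s)+c_i(a)h_t(s)\big].\tag{3}$$
Let $\sigma_i'$ be any strategy with the same overall action frequencies as $\sigma_i$. The first term of (3) contributes equally under the two strategies, so optimality gives
$$\sum_ac_i(a)\langle h_t,\sigma'_{i,a}-\sigma_{i,a}\rangle\le\sum_ad_i(a)\langle\bar g_{i,a},\sigma_{i,a}-\sigma'_{i,a}\rangle.\tag{4}$$

**Claim A.5.** *In every equilibrium, $t>0$.*

*Proof.* Suppose $t\le0$, so that $h_t=0$. Take $\sigma_i'$ constant. Since $\bar g_{i,a}$ has mean zero, (4) gives $\sum_ad_i(a)\langle\bar g_{i,a},\sigma_{i,a}\rangle\ge0$. So (2) is an equality for every $a$, and $\sigma_i$ is constant by Lemma A.3. This holds for all $i$. Hence $\mu^*$ is a product and $t=\eta>0$, a contradiction. ∎

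Regard $(s,x)$ as a random vector generated by $\sigma$, and put $F_i(a)=\Pr(x_i\le a)$.

**Claim A.6.** *Along any sequence of equilibria with $\eta\to0$, for all $i\ne j$, $a<|X_i|$ and $a'<|X_j|$,*
$$\Pr(x_i\le a,\ x_j\le a')-\min\{F_i(a),F_j(a')\}\to0.$$

*Proof.* By Claim A.5, $0<t\le\eta$, so $n=\lfloor1/t\rfloor\to\infty$. Write $h_t=A\xi$, with $\xi(s)=\xi_\gamma(2^ns)$ as in Lemma A.4. The variable $\xi$ has the same atomless distribution as $\xi_\gamma$.

For $a<|X_i|$, choose $b_{i,a}\in[-1,1]$, nondecreasing in $a$, with $\Pr(\xi\le b_{i,a})=F_i(a)$. Define a pure strategy $x_i'$ by the rule that $x_i'>a$ exactly when $\xi>b_{i,a}$. It has the same action frequencies as $\sigma_i$, and it has period $2^{-n}$.

By (2) and Lemma A.3, the right side of (4) is at most $2^{1-2^n}\sum_ad_i(a)$. Dividing by $A$ gives
$$E\big[\xi\,\big(c_i(x_i')-c_i(x_i)\big)\big]\le2^{(n+1)^2+1-2^n}\sum_ad_i(a).\tag{5}$$
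The right side of (5) tends to zero.

Let $D_{i,a}$ be the symmetric difference of the events $\{\xi>b_{i,a}\}$ and $\{x_i>a\}$. These events have equal probability, so
$$E\big[\xi\,(\mathbf 1_{\xi>b_{i,a}}-\mathbf 1_{x_i>a})\big]=E\big[|\xi-b_{i,a}|\,\mathbf 1_{D_{i,a}}\big].$$
The left side of (5) therefore equals
$$\sum_{a<|X_i|}\big(c_i(a+1)-c_i(a)\big)\,E\big[|\xi-b_{i,a}|\,\mathbf 1_{D_{i,a}}\big].$$
The increments are bounded below, so each of these expectations tends to zero. For every $\epsilon>0$,
$$\Pr(D_{i,a})\le\psi(\epsilon)+\epsilon^{-1}E\big[|\xi-b_{i,a}|\,\mathbf 1_{D_{i,a}}\big].$$
Lemma A.4(c) now gives $\Pr(D_{i,a})\to0$. Finally, $\Pr(\xi\le b_{i,a},\ \xi\le b_{j,a'})=\min\{F_i(a),F_j(a')\}$. ∎

*Proof of Theorem 2(i).* It suffices to find $k\ge2$ such that no equilibrium exists whenever $\eta\le1/k$ and $\|\tilde U-U\|\le1/k$. Suppose there is no such $k$. Then equilibria exist along a sequence with $\eta\to0$ and $\tilde U\to U$. Pass to a subsequence on which $\mu^*\to\mu^\infty$.

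By Claim A.5, $\|\mu^*-\bigotimes_j\mu_j^*\|^2<\eta$, so $\mu^\infty$ is a product. If $\mu_i^\infty(a)>0$, then eventually $a$ is optimal at some signal. Since $\kappa\to0$, taking limits in (3) shows that $a$ is a best reply to $\mu^\infty_{-i}$. Hence $\mu^\infty$ is a Nash equilibrium of $G$.

By Claim A.6, its marginal distribution functions satisfy
$$F_i^\infty(a)F_j^\infty(a')=\min\{F_i^\infty(a),F_j^\infty(a')\}\qquad(i\ne j).$$
These two numbers cannot both lie in $(0,1)$, so at most one player mixes. A player who mixed would face a pure profile, to which her best reply is unique by nondegeneracy. Thus $\mu^\infty$ is a pure Nash equilibrium, a contradiction. ∎

*Proof of Theorem 2(ii).* Let everyone play the pure equilibrium $x^*$, which is strict by nondegeneracy. Take $\varepsilon<1/4$.

Some model of player $i$ gives each of the two consequences $(x^*_{-i},\pm1)$ probability at least $1/2-\varepsilon$ at every signal. Its divergence is at most $-\ln(1-2\varepsilon)$. A best fit therefore has divergence at most this number at some signal. If $q_\pm$ are the probabilities it gives to those consequences there, then
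$$-\ln(q_++q_-)\le-\tfrac12\ln(4q_+q_-)\le-\ln(1-2\varepsilon).$$
So $q_++q_-\ge1-2\varepsilon$.

The best fit is within $\varepsilon$ of a benchmark model, which depends on neither the signal nor her action. It thus gives $x^*_{-i}$ probability at least $1-4\varepsilon$ at every $(s,a)$. For $\varepsilon$ small enough, depending only on $G$, action $x_i^*$ is optimal. ∎

**Remark A.7.** The construction also works without a coin if players observe the whole action profile and allow for a small, payoff-irrelevant chance that their own action is misrecorded. In (1), replace the coin factor by probability $e^{-\lambda_\theta}$ on a correct record, spreading the rest evenly over incorrect ones. The score changes only by a constant.

### A.3 Proof of Theorem 3

**Lemma A.8.** *Every sequence in a finite-dimensional space $F$ of real functions on a set has a subsequence that converges pointwise in $[-\infty,\infty]$.*

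*Proof.* Use induction on $\dim F$, and fix a norm. A sequence with a bounded subsequence has a convergent one. Otherwise, pass to a subsequence with $\|f_k\|\to\infty$ and $f_k/\|f_k\|\to f\ne0$. Then $f_k\to\pm\infty$ wherever $f\ne0$. The restrictions of $F$ to $\{f=0\}$ form a space of smaller dimension, to which the induction hypothesis applies. ∎

*Proof of Theorem 3.* For a positive integer $k$ and a belief profile $\nu$, let $\rho^k[\nu]$ be the independent play with strategies
$$\sigma_i(a|s)=\Big(\sum_{a'}\exp\big\{k\,[v_i(\nu_i,s,a')-v_i(\nu_i,s,a)]\big\}\Big)^{-1}.\tag{6}$$
The function $L_i(\rho^k[\nu],\theta)$ is jointly continuous in $(\nu,\theta)$. Map $\nu$ to the belief profiles concentrated on the best fits to $\rho^k[\nu]$. This correspondence on the compact convex set $\prod_i\Delta(\Theta_i)$ has a closed graph and nonempty convex values. By Glicksberg (1952), it has a fixed point $\nu^k$.

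Put $\rho^k=\rho^k[\nu^k]$, with marginals $\sigma_i^k$. Along a subsequence, $\nu^k\to\nu$, and $\rho^k$ converges weakly in $L^2(p)$ to a play $\rho$.

*Belief restriction.* The functions $L_i(\rho^k,\cdot)$ are equicontinuous and converge pointwise to $L_i(\rho,\cdot)$, so they converge uniformly. The identity $\int L_i(\rho^k,\cdot)\,d\nu_i^k=\max L_i(\rho^k,\cdot)$ therefore passes to the limit.

*Optimality.* Let $R_i^k(s,a)=\max_{a'}v_i(\nu_i^k,s,a')-v_i(\nu_i^k,s,a)$. By (6),
$$\sigma_i^k(a|s)\,R_i^k(s,a)\le R_i^k(s,a)\,e^{-kR_i^k(s,a)}\le1/k.$$
The regrets $R_i^k$ converge uniformly to the regrets under $\nu_i$. Expected regret under $\rho$ is thus zero, and $\rho$ is a correlated Berk-Nash equilibrium.

*Independence.* Under (i), a diagonal argument makes all strategies converge at every atom, so $\rho$ is independent.

Under (ii), the exponents in (6) for a player of finite rank lie in a fixed finite-dimensional space. By Lemma A.8, her strategy converges pointwise along a subsequence. The remaining player's strategy converges weakly. By dominated convergence, the product converges weakly to the product of the limits. So $\rho$ is independent.

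Under (iii), replace $\rho$ by the product of its marginals. This changes neither the strategies nor any $L_i$. ∎

## B Supplementary Material

### B.1 Learning in the Market

ADGK prove a single-agent learning theorem under uniform convergence of frequencies in total variation, and ask for a version under weak convergence. The next result rules out such a version for two agents, even with continuous positive densities and a unique best fit. It does not address the single-agent question.

**Theorem 4.** *Consider the Markov market with two firms, any $\delta\in[0,1)$, and an atomless initial state. Let the firms share a prior $\nu_0$ that has full support and satisfies $\nu_0(r=0)=0$. Suppose they update by Bayes' rule and act optimally. Then, almost surely, the posterior converges weakly to $\delta_0$, and the empirical distribution of states and actions converges weakly to*
$$\operatorname{Unif}\big([-2,-1]\cup[2,3]\big)\otimes\big(\tfrac12\delta_{(1,1)}+\tfrac12\delta_{(-1,-1)}\big).$$
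*No independent play generates this limit.*

*Proof.* Let $\nu_t$ be the common posterior given $(s_\tau,y_\tau)_{\tau<t}$, and let $\bar q_t=\int q_\theta\,d\nu_t$. A firm believes that its action affects neither the next state nor what it learns. It therefore responds myopically to the forecast
$$M_t(s)=\int\frac{2\sinh g_\theta(s)}{e^r+2\cosh g_\theta(s)}\,\nu_t(d\theta).$$

Each compact real interval has a bounded complex neighborhood on which $|\operatorname{Im}g_\theta|\le1$ for all $\theta$. There the integrand is holomorphic and uniformly bounded. Hence $M_t$ is analytic on $\mathbb R$.

For $s\ge0$ we have $g_\theta(s)\ge re^{2s}-e^s$, and $r>0$ holds $\nu_t$-almost surely. So $M_t(s)\to1$ as $s\to\infty$, and $M_t$ has finitely many zeros in $S$. Given $(s_\tau,y_\tau)_{\tau<t}$, the state $s_t$ is atomless. Almost surely, then,
$$x_{1t}=x_{2t}=y_t=-\operatorname{sign}M_t(s_t),\qquad\bar q_t(y_t|s_t)=\min_{y=\pm1}\bar q_t(y|s_t).\tag{7}$$

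Let $m_t$ be the empirical distribution of $(s_\tau,y_\tau)_{\tau<t}$. The shocks $\omega_t$ are almost surely equidistributed, so every limit point $m$ of $(m_t)$ has an atomless $S$-marginal. Bayes' rule gives
$$\nu_t(d\theta)=Z_t^{-1}e^{tL_{m_t}(\theta)}\nu_0(d\theta),\qquad Z_t=\prod_{\tau<t}\bar q_\tau(y_\tau|s_\tau).$$
Along any subsequence with $m_t\to m$, we have $L_{m_t}\to L_m$ uniformly. Full support and Lemma A.1(b) then imply
$$\nu_t\to\delta_{\theta(m)},\qquad t^{-1}\ln Z_t\to\max L_m.$$

In particular, every limit point of $(\nu_t)$ is a point mass. By (7) and Lemma A.1(d), $\limsup_t\bar q_t(y_t|s_t)\le1/3$. Hence $\max L_m\le\ln(1/3)=L_m(0)$, so $\theta(m)=0$ for every limit point $m$. This proves $\nu_t\to\delta_0$.

By (7) and Lemma A.1(c), under every limit point $y$ is uniform on $\{-1,1\}$ and independent of $s$. The frequency of $y_t=1$ therefore tends to $1/2$. For continuous $f$, the terms
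$$f(s_{t+1})-\int_0^1f(2y_t+\omega)\,d\omega$$
are bounded martingale differences, so their averages vanish almost surely. Applying this to a countable dense set of functions $f$ identifies the $S$-marginal. ∎

### B.2 Detailed Analysis of Example 1

Let $X_i=\{-1,1\}$ and $U_1=x_1x_2=-U_2$. Put $H_c(s)=\sum_{n\ge0}c^n\cos2\pi ns$. For $\theta=(a,\tau,r)\in[-1,1]\times[0,1]^2$, let
$$f_\theta(s)=aH_{1/2}(s-\tau)+rH_{2/3}(s),$$
so that $|f_\theta|\le5$. Use the model (1) with
$$P^1_\theta(x_2|s)=\frac{6+x_2f_\theta(s)}{12},\qquad P^2_\theta(x_1|s)=\frac{6-x_1f_\theta(s)}{12},$$
$$\lambda^i_\theta(s,x)=\ln P^i_\theta(x_{-i}|s)+5+x_i\,aH_{1/2}(s-\tau)+\big(r-\tfrac12+x_1x_2\big)^2.$$
Since $\lambda^i_\theta\ge3-\ln12>0$, the models are strictly positive and analytic. Each player's subjective payoff from $x_i$ is $x_if_\theta(s)/6$.

Suppose an equilibrium has mean actions $u_i(s)$, and put $C=\langle u_1,u_2\rangle$. Up to a term independent of $\theta$, player $i$'s expected score is
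$$-a\langle H_{1/2}(\cdot-\tau),u_i\rangle-\big(r-\tfrac12+C\big)^2.$$
Both players therefore believe that $r=r^*$, the point of $[0,1]$ nearest to $1/2-C$.

Let $\mathcal H$ be the set of mixtures of the functions $aH_{1/2}(\cdot-\tau)$, and let $\bar H_i\in\mathcal H$ be the mixture under $i$'s belief. Optimality and the belief restriction say that $(u_i,\bar H_i)$ is a saddle point of
$$\langle H+r^*H_{2/3},\,u\rangle,$$
maximized over measurable $|u|\le1$ and minimized over $H\in\mathcal H$. Saddle points are interchangeable, so both $u_1$ and $u_2$ maximize against $\bar H_1$.

Suppose $r^*>0$. The function $\bar H_1+r^*H_{2/3}$ is analytic. It is not identically zero, because the Fourier coefficients of $\bar H_1$ are $O(2^{-|n|})$. Both $u_i$ therefore equal its sign almost everywhere. Then $C=1$ and $r^*=0$, a contradiction.

Suppose $r^*=0$. Then $\min_{H\in\mathcal H}\langle H,u_i\rangle=\int|\bar H_i|\ge0$. Since $\mathcal H=-\mathcal H$, the function $u_i$ is orthogonal to every translate of $H_{1/2}$. No Fourier coefficient of $H_{1/2}$ vanishes, so $u_i=0$. Then $C=0$ and $r^*=1/2$, again a contradiction. ∎

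## C Bibliography

Anderson, R. M., H. Duanmu, A. Ghosh and M. A. Khan (2024). On existence of Berk-Nash equilibria in misspecified Markov decision processes with infinite spaces. *Journal of Economic Theory*, article 105813. References are to arXiv:2206.08437, version of July 13, 2023.

Bierens, H. J. (1990). A consistent conditional moment test of functional form. *Econometrica* 58, 1443–1458.

Cerreia-Vioglio, S., F. Maccheroni and D. Schmeidler (2020). Equilibria of nonatomic anonymous games. arXiv:2005.01839.

Esponda, I. and D. Pouzo (2016). Berk-Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84, 1093–1130.

Esponda, I. and D. Pouzo (2021). Equilibrium in misspecified Markov decision processes. *Theoretical Economics* 16, 717–757.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3, 170–174.

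Harris, C., P. Reny and A. Robson (1995). The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization. *Econometrica* 63, 507–544.

Hellman, Z. (2014). A game with no Bayesian approximate equilibria. *Journal of Economic Theory* 153, 138–151.

Khan, M. A., K. P. Rath and Y. Sun (1999). On a private information game without pure strategy equilibria. *Journal of Mathematical Economics* 31, 341–359.

Levy, Y. (2013). Discounted stochastic games with no stationary Nash equilibrium: Two examples. *Econometrica* 81, 1973–2007.

Levy, Y. and A. McLennan (2015). Corrigendum to "Discounted stochastic games with no stationary Nash equilibrium: Two examples." *Econometrica* 83, 1237–1252.

Milgrom, P. R. and R. J. Weber (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10, 619–632.

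Molavi, P. (2019). Macroeconomics with learning and misspecification: A general theory and applications. Working paper, MIT.

Nowak, A. S. and T. E. S. Raghavan (1992). Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. *Mathematics of Operations Research* 17, 519–526.

Nyarko, Y. (1991). Learning in mis-specified models and the possibility of cycles. *Journal of Economic Theory* 55, 416–427.

Simon, R. S. (2003). Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel Journal of Mathematics* 138, 73–92.

Stinchcombe, M. B. and H. White (1998). Consistent specification testing with nuisance parameters present only under the alternative. *Econometric Theory* 14, 295–325.
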